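\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\argmin}{argmin}

\title{A method of multipliers for nonsmooth DC problems\\ with convex constraints: for almost all data,\\ bounded iterates converge with a bounded penalty parameter}
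\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze a method for difference-of-convex (DC) problems with convex constraints. Each iteration linearizes the concave part once, minimizes a proximal augmented Lagrangian exactly, and applies the classical multiplier update. A computable test controls the penalty parameter. The DC components and the inequality constraints are arbitrary real-valued convex functions. For Lebesgue almost every linear term in the objective and feasible right-hand side, every run with bounded primal iterates changes the penalty parameter only finitely often. It converges with finite length, in the primal and the dual variables, to a generalized Karush--Kuhn--Tucker point, and its residual exceeds $\eps$ in only $O(\log\frac1\eps\,(\log\log\frac1\eps)^2)$ iterations. No smoothness, error bound or Kurdyka--\L ojasiewicz property is assumed. If the abstract constraint set is compact and the initial multipliers are bounded, a fixed penalty parameter $\rho$ suffices on any compact set of data satisfying Slater's condition, up to a subset of measure $O(1/\rho)$. Examples show that this order is sharp over the problem class, and that the fixed-penalty result needs both perturbations.
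\end{abstract}

\section{Introduction}

The subject of this paper is the family of problems
\begin{equation}\label{P}
 \min_{x\in\R^n}\ g(x)-h(x)-w^Tx\quad\text{s.t.}\quad Ax=b,\quad c(x)\le d,\quad x\in C. \tag{P}
\end{equation}
The functions $g,h,c_1,\dots,c_m:\R^n\to\R$ are convex, $A\in\R^{p\times n}$, $p+m\ge1$, and $C\subseteq\R^n$ is nonempty, closed and convex. We regard these objects as fixed and call $(w,b,d)$ the \emph{data}.

The DC algorithm \cite{PL} removes the concave part $-h$ by linearization. The method of multipliers \cite{Hes,Pow,Roc76} removes the explicit constraints. The simplest combination of the two performs one step of each per iteration, and so solves one convex subproblem over $C$. The reason for updating multipliers is that the penalty parameter can then stay bounded. We ask whether this advantage survives for \eqref{P}, where no function need be smooth.

Our starting point is the work of Kanzow and Neder \cite{KN}, who analyze such a combination. Their descent argument does not admit the classical multiplier update, and they use estimates whose norms never increase. The penalty and proximal parameters may tend to infinity. In that case, for bounded iterates and under a modified Slater condition, one accumulation point is shown to be a generalized Karush--Kuhn--Tucker (KKT) point. This case is not exceptional. With a single equality constraint their estimate never changes, so for $\min\{\frac12x^2-wx\mid x=b\}$ the parameters stay bounded only if the initial estimate equals the exact multiplier $w-b$.

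Some restriction is unavoidable, because multiplier methods with a bounded penalty parameter can fail on nonconvex problems \cite{WYZ}. The available positive results restrict the structure of the problem. For smooth programs, second-order conditions keep the parameter bounded \cite{BFM,FS}. Methods with one primal step per multiplier update have been analyzed under smoothness and regularity of the constraints \cite{BST,LDWW}, for a DC objective with a smooth component \cite{SS}, and under an implicit Lipschitz property of the subdifferential \cite{ZYZ}. Smoothed variants rely on dual error bounds, which hold for polyhedral constraints \cite{ZL} or under regularity assumptions \cite{ZPL,ZhuLi}. Without such hypotheses, the penalty parameter \cite{KMM} or a dual regularization \cite{LDHC} is tied to the target accuracy. Regularity is known to be generic for sufficiently smooth \cite{SR} and for semialgebraic problems \cite{DIL}, but those arguments use Sard's theorem or stratifications, which are not available for \eqref{P}.

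We show that no structural assumption is needed if a null set of data is excluded. Our method uses the classical multiplier update without safeguards and a constant proximal parameter. Subproblems are solved exactly. We prove the following.
\begin{enumerate}
\item Under the Slater condition of \cite{KN} and for bounded primal iterates, \emph{every} accumulation point is a generalized KKT point (Theorem~\ref{thm:all}).
\item For almost all feasible data, every run with bounded primal iterates has an eventually constant penalty parameter and converges with finite length. The number of iterations with residual above $\eps$ is logarithmic in $1/\eps$, up to a $(\log\log)^2$ factor. The null set does not depend on the starting point or on the choice of subgradients. This is our main result (Theorem~\ref{thm:main}).
\item If $C$ is compact and the initial multipliers are bounded, then on a compact set of Slater data the method converges with a \emph{fixed} penalty parameter $\rho$, outside a set of measure $O(1/\rho)$ (Theorem~\ref{thm:fixed}).
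\end{enumerate}

The standard analyses bound the multiplier step by the primal progress, and this is where they need their structural assumptions. We prove that such a bound holds for almost all data, at all points and all accuracies simultaneously (Theorem~\ref{thm:key}). The proof compares $g-h$ with the convex function $g+h$ through a covering lemma for $\eps$-subdifferentials. It is inspired by the cap coverings of Ewald, Larman and Rogers \cite{ELR}, which were used in \cite{PZ,FPR} to bound the size of the subdifferential graph of a DC function, and by the engulfing property of sections of convex functions \cite{CG}. The estimates in \cite{ELR,PZ,FPR} concern one scale at a time. A bounded penalty parameter requires a single exceptional set for all scales.

Section~\ref{sec:prelim} collects the tools and states the multiplier estimate. Section~\ref{sec:alg} contains the algorithm and its convergence theory. Section~\ref{sec:ex} gives examples on the sharpness of the results, and Section~\ref{sec:concl} concludes. The multiplier estimate is proved in Appendix~\ref{app}.

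\section{Preliminaries}\label{sec:prelim}

\subsection{Basics from convex analysis and convex geometry}

We put $q:=p+m$ and $N:=n+q$. The norm is Euclidean, $B^n_r$ is the closed ball of radius $r$ about $0\in\R^n$, and $\vol$ is Lebesgue measure. We write $\alpha\lesssim\beta$ if $\alpha$ is at most $\beta$ times a constant that depends only on $n$ and $q$.

For a proper, lower semicontinuous (lsc), convex function $\phi$ with conjugate $\phi^*$, let
\[
 \Delta_\phi(z,\zeta):=\phi(z)+\phi^*(\zeta)-z^T\zeta\ \ge 0 .
\]
Then $\zeta\in\partial\phi(z)$ if and only if $\Delta_\phi(z,\zeta)=0$, and $\partial_\eps\phi(z)=\{\zeta\mid\Delta_\phi(z,\zeta)\le\eps\}$. We use four standard facts; see \cite{Roc70,RW} for the first two and \cite{Sch} for the others.
\begin{enumerate}[label=(F\arabic*)]
\item The conjugate of a finite sum of real-valued convex functions is the infimal convolution of their conjugates, and the infimum is attained.
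\item If $\phi$ is proper, lsc and convex and $\tau>0$, then $\eta\mapsto\min_{\eta'}\{\phi(\eta')+\frac1{2\tau}\|\eta-\eta'\|^2\}$ has the gradient $(\eta-P(\eta))/\tau$, where $P(\eta)$ is the minimizer. The map $P$ is monotone and nonexpansive.
\item (Rogers--Shephard) A compact convex set $D\subseteq\R^n$ satisfies $\vol(D-D)\le4^n\vol D$.
\item If $S\subseteq\R^N$ is compact and convex with nonempty interior and centroid $\bar\zeta$, then $\bar\zeta-\frac1N(\zeta-\bar\zeta)\in S$ for every $\zeta\in S$.
\end{enumerate}

\subsection{Optimality conditions}

Following \cite{KN}, we call $(x,y)$ with $y=(\mu,\lambda)\in\R^p\times\R^m$ a \emph{generalized KKT point} of \eqref{P} if $x$ is feasible, $\lambda\ge0$, $\lambda^T(c(x)-d)=0$, and
\begin{equation}\label{kkt}
 \big(w+\partial h(x)\big)\cap\Big(\partial g(x)+A^T\mu+\sum_{i=1}^m\lambda_i\partial c_i(x)+N_C(x)\Big)\ne\emptyset ,
\end{equation}
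where $N_C$ denotes the normal cone. We abbreviate
\[
 a:=(b,d),\qquad F(x):=(Ax,c(x)),\qquad K:=\{0\}^p\times\R^m_+,\qquad U:=F(C)+K .
\]
The set $U$ is convex, and \eqref{P} is feasible if and only if $a\in U$. The modified Slater condition of \cite{KN} requires $b\in\inte A(C)$ and a point $\tilde x\in C$ with $A\tilde x=b$ and $c(\tilde x)<d$. It is equivalent to $a\in\inte U$. Indeed, it clearly follows from $a\in\inte U$. Conversely, choose a polytope $X\subseteq C$ with $b\in\inte A(X)$. For small $\alpha>0$ we have $c<d$ on the compact set $\tilde x+\alpha(X-\tilde x)$, and $A$ maps this set onto a neighborhood of $b$.

The boundary of a convex set is null, so almost every $a\in U$ satisfies the Slater condition. Our statements about almost all feasible data have content when $\inte A(C)\ne\emptyset$, for instance when $A$ has full row rank and $\inte C\neq\emptyset$.

A proximal parameter $\sigma>0$ is fixed throughout. For $z=(x,u)\in\R^n\times\R^q$ we define
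\begin{equation}\label{GH}
 G(z):=\begin{cases}g(x)+\frac\sigma2\|x\|^2&\text{if }x\in C,\ u\in F(x)+K,\\ \infty&\text{otherwise,}\end{cases}
 \qquad H(x):=h(x)+\frac\sigma2\|x\|^2 .
\end{equation}
The function $G$ is proper, lsc and convex, and neither $G$ nor $H$ depends on the data.

\begin{lemma}\label{lem:kkt}
If $t\in\partial H(x)$ and $(w+t,-y)\in\partial G(x,a)$, then $(x,y)$ is a generalized KKT point of \eqref{P}.
\end{lemma}
\begin{proof}
The point $(x,a)$ minimizes $G(x',u)-(w+t)^Tx'+y^Tu$. In particular, $x$ is feasible. Minimization over $u$ shows that $\lambda\ge0$ and $\lambda^T(c(x)-d)=0$, and that $x$ minimizes $g+\frac\sigma2\|\cdot\|^2-(w+t)^T(\cdot)+y^TF$ over $C$. The sum rule and $t-\sigma x\in\partial h(x)$ give \eqref{kkt}.
\end{proof}

\subsection{Approximate multipliers}

The next definition relaxes the conditions of Lemma~\ref{lem:kkt}.

\begin{definition}
Let data $(w,a)$ and numbers $L,\tau\ge1$, $\eps\ge0$ be given. We call $(t,y)\in\R^n\times\R^q$ an \emph{$\eps$-pair at $z=(x,u)$} if $\|t\|,\|w+t\|,\|y\|,\|a\|\le L$ and
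\[
 \Delta_G\big(z,(w+t,-y)\big)+\Delta_H(x,t)+\frac\tau2\|u-a\|^2\le\eps .
\]
Its \emph{value} is $\Lambda(t,y):=H^*(t)-G^*(w+t,-y)-y^Ta$.
\end{definition}

Expanding the definitions shows that, for every $z=(x,u)\in\dom G$,
\begin{equation}\label{value}
 \Lambda(t,y)=\Delta_H(x,t)-\Delta_G\big(z,(w+t,-y)\big)+G(z)-H(x)-w^Tx+y^T(u-a),
\end{equation}
provided the conjugates involved are finite.

\begin{theorem}\label{thm:key}
Let $G:\R^n\times\R^q\to\R\cup\{\infty\}$ be proper, lsc and convex, let $H:\R^n\to\R$ be strongly convex, and let $L,\tau\ge1$. There are a Borel set $E_{L,\tau}\subseteq\R^N$ and Borel functions $\nu_j:\R^N\to\N_0\cup\{\infty\}$, $j\in\N_0$, with
\[
 \vol E_{L,\tau}\lesssim \frac{L^N}{\tau},\qquad \int_{\R^N}\nu_j\lesssim L^N ,
\]
such that the following holds for all $(w,a)\notin E_{L,\tau}$.
\begin{enumerate}
\item For all $z$ and all $\eps\ge0$, any two $\eps$-pairs $(t,y)$ and $(t',y')$ at $z$ satisfy
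\[ \|y-y'\|\le48\sqrt{\tau\eps}. \]
\item The values of all $2^{-j}$-pairs, at arbitrary points, can be covered by $\nu_j(w,a)$ intervals of length $420(N+1)2^{-j}$.
\end{enumerate}
\end{theorem}

Part (i) will bound the penalty parameter. Part (ii) is a quantitative Sard theorem and will replace the Kurdyka--\L ojasiewicz inequality. The proof is given in Appendix~\ref{app}.

\section{The algorithm and its convergence properties}\label{sec:alg}

\begin{algorithm}[DC method of multipliers]\label{alg}\leavevmode
\begin{enumerate}[label=(S.\arabic*),start=0]
\item Choose $x^0\in C$, $y^0=(\mu^0,\lambda^0)\in\R^p\times\R^m_+$ and $\rho_0\ge1$. Set $k:=0$.
\item Pick any $s^k\in\partial h(x^k)$ and let
\[ f_k(x):=g(x)-h(x^k)-(s^k)^T(x-x^k)-w^Tx+\frac\sigma2\|x-x^k\|^2 . \]
Compute
\begin{align*}
 x^{k+1}:=\argmin_{x\in C}\Big\{&f_k(x)+(\mu^k)^T(Ax-b)+\frac{\rho_k}2\|Ax-b\|^2\\
 &+\frac1{2\rho_k}\big\|\max\{0,\lambda^k+\rho_k(c(x)-d)\}\big\|^2\Big\}.
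\end{align*}
\item Define $y^{k+1}=(\mu^{k+1},\lambda^{k+1})$, $r^{k+1}$ and $\ell_{k+1}$ by
\begin{align*}
 \mu^{k+1}&:=\mu^k+\rho_k(Ax^{k+1}-b),&\lambda^{k+1}&:=\max\{0,\lambda^k+\rho_k(c(x^{k+1})-d)\},\\
 r^{k+1}&:=(y^{k+1}-y^k)/\rho_k,&\ell_{k+1}&:=f_k(x^{k+1})+(y^{k+1})^Tr^{k+1}.
\end{align*}
\item If $k\ge1$, compute $e_k:=\ell_k-\ell_{k+1}+\rho_k(r^k)^T(r^k+r^{k+1})$. If $k\geq1$ and $\rho_k\|r^{k+1}\|^2>e_k/4$, set $\rho_{k+1}:=2\rho_k$. Otherwise set $\rho_{k+1}:=\rho_k$.
\item Increase $k$ by one and return to (S.1).
\end{enumerate}
\end{algorithm}

The subproblem is strongly convex and has exactly one solution. A \emph{run} is any infinite sequence that the algorithm can generate. If (S.3) is replaced by $\rho_{k+1}:=\rho_0$, we speak of the \emph{fixed-penalty method}.

Two special cases may help to place the algorithm. If $f_0$ is weakly convex, the choice $h=\frac\theta2\|\cdot\|^2$, $g=f_0+h$ with large $\theta$ gives the proximal method of multipliers for $f_0$. If $f_0$ has a $\theta$-Lipschitz gradient, the choice $g=\frac\theta2\|\cdot\|^2$, $h=g-f_0$ gives its linearized version.

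We first explain the quantity $e_k$. Write
\[ t^k:=s^k+\sigma x^k\in\partial H(x^k),\qquad z^{k+1}:=(x^{k+1},a+r^{k+1}),\qquad \xi^{k+1}:=(w+t^k,-y^{k+1}). \]

\begin{lemma}\label{lem:res}
For $k\ge0$ we have $\xi^{k+1}\in\partial G(z^{k+1})$ and $\ell_{k+1}=\Lambda(t^k,y^{k+1})$. For $k\ge1$,
\begin{align}
 e_k&=\Delta_H(x^k,t^{k-1})+\Delta_G(z^k,\xi^{k+1})+\rho_k\|r^k\|^2\label{ek}\\
 &\ge\frac\sigma2\|x^k-x^{k-1}\|^2+\frac\sigma2\|x^{k+1}-x^k\|^2+\rho_k\|r^k\|^2.\label{eklow}
\end{align}
\end{lemma}
\begin{proof}
We have $f_k(x)=g(x)+\frac\sigma2\|x\|^2-(w+t^k)^Tx+H^*(t^k)$. Consider the problem
\[ \min_{x,u}\ G(x,u)-(w+t^k)^Tx+(y^k)^T(u-a)+\frac{\rho_k}2\|u-a\|^2 . \]
For fixed $x\in C$, its minimizer satisfies $u-a=(Ax-b,\max\{c(x)-d,-\lambda^k/\rho_k\})$. Substituting this gives the subproblem of (S.1), up to an additive constant. Hence $z^{k+1}$ solves the displayed problem, and its optimality condition is $\xi^{k+1}\in\partial G(z^{k+1})$. It follows that
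\[ \ell_{k+1}=G(z^{k+1})-(\xi^{k+1})^Tz^{k+1}+H^*(t^k)-(y^{k+1})^Ta=\Lambda(t^k,y^{k+1}). \]
Now evaluate both $\ell_k$ and $\ell_{k+1}$ by \eqref{value} at the point $z^k$. Since $\Delta_G(z^k,\xi^k)=0$ and $\Delta_H(x^k,t^k)=0$, we obtain
\[ \ell_k-\ell_{k+1}=\Delta_H(x^k,t^{k-1})+\Delta_G(z^k,\xi^{k+1})-\rho_k(r^{k+1})^Tr^k , \]
which is \eqref{ek}. Inequality \eqref{eklow} holds because $G-\frac\sigma2\|x\|^2$ and $H-\frac\sigma2\|x\|^2$ are convex.
\end{proof}

Thus $e_k$ is a squared KKT residual. By (S.1), (S.2) and \eqref{eklow},
\begin{gather*}
 w+s^{k-1}-\sigma(x^k-x^{k-1})\in\partial g(x^k)+A^T\mu^k+\sum_{i=1}^m\lambda^k_i\partial c_i(x^k)+N_C(x^k),\\
 \frac\sigma2\|x^k-x^{k-1}\|^2+\|Ax^k-b\|^2+\|\min\{d-c(x^k),\lambda^k\}\|^2\le e_k .
\end{gather*}
Moreover, the penalty parameter is kept whenever $\|r^{k+1}\|\le\frac12\|r^k\|$. The test in (S.3) is therefore a relaxation of the usual one, in which progress in the primal variable also counts.

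The next lemma shows that no safeguard is needed. Its argument is a standard use of Slater's condition; compare \cite{KMM}.

\begin{lemma}\label{lem:bound}
Let $\Omega\subseteq\R^n\times\inte U$ be compact and $R>0$. There is $L\in\N$ such that, for all $(w,a)\in\Omega$, every run with $\|y^0\|\le R$ and $\sup_k\|x^k\|\le R$ satisfies
\begin{equation}\label{L}
 \|t^k\|,\ \|w+t^k\|,\ \|y^k\|,\ \|a\|\le L\qquad\text{for all }k\geq0 .
\end{equation}
The number $L$ does not depend on $\rho_0$. It depends on $h$ only through a bound for its subgradients on $C\cap B^n_R$.
\end{lemma}
\begin{proof}
Only the bound on $y^k$ needs proof. There are $\delta>0$ and a polytope in $U$ that contains $a+B^q_\delta$ for all $(w,a)\in\Omega$. For each vertex $u$ of this polytope choose $x\in C$ with $u\in F(x)+K$, and let $X\subseteq C$ be the convex hull of these points. By convexity, every $u$ in the polytope lies in $F(x)+K$ for some $x\in X$.

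Suppose that $\|y^{k+1}\|>\|y^k\|$. Take $u:=a-\delta y^{k+1}/\|y^{k+1}\|$ and a corresponding $x\in X$. The subgradient inequality for $\xi^{k+1}\in\partial G(z^{k+1})$ gives
\[ \delta\|y^{k+1}\|+(y^{k+1})^Tr^{k+1}\le G(x,u)-G(z^{k+1})-(w+t^k)^T(x-x^{k+1})\le M , \]
with a constant $M$ that has only the stated dependencies. Since $\rho_k(y^{k+1})^Tr^{k+1}=\|y^{k+1}\|^2-(y^{k+1})^Ty^k>0$, we get $\|y^{k+1}\|\le M/\delta$. By induction, $\|y^k\|\le\max\{R,M/\delta\}$.
\end{proof}

For $k\ge1$ we use the merit function
\[ \Phi_k:=\ell_k+\frac32\rho_k\|r^k\|^2 . \]
By Lemma~\ref{lem:res}, it involves the conjugate of the second DC component, as does the merit function of \cite{LPT}.

\begin{theorem}\label{thm:all}
Let $a\in\inte U$, and consider a run with bounded $\{x^k\}$. Then $\{y^k\}$ is bounded, $\sum_ke_k<\infty$, and every accumulation point of $\{(x^k,y^k)\}$ is a generalized KKT point. In the setting of Lemma~\ref{lem:bound}, the bound on $\sum_ke_k$ is uniform in the data and in the run.
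\end{theorem}
\begin{proof}
Let $L$ be as in Lemma~\ref{lem:bound}. The definition of $e_k$ and the inequality $2(r^k)^Tr^{k+1}\le\|r^k\|^2+\|r^{k+1}\|^2$ give
\[ \Phi_k-\Phi_{k+1}\ge e_k-\tfrac12(\rho_k+3\rho_{k+1})\|r^{k+1}\|^2 . \]
By (S.3), it follows that
\begin{equation}\label{descent}
 \Phi_k-\Phi_{k+1}\ge\tfrac12e_k\qquad\text{if }\rho_{k+1}=\rho_k .
\end{equation}
If $\rho_{k+1}=2\rho_k$, then $\rho_k\|r^{k+1}\|\le2L$ yields $\Phi_k-\Phi_{k+1}\ge e_k-14L^2/\rho_k$. The sum of $1/\rho_k$ over these indices is at most $2$. The numbers $f_k(x^{k+1})$ are uniformly bounded, $|(y^k)^Tr^k|\le2L^2$, and $\rho_1\|r^1\|^2\le4L^2$. Hence $\Phi_1$ is uniformly bounded above and $\Phi_k\geq\ell_k$ is uniformly bounded below. Summation bounds $\sum_ke_k$.

By \eqref{eklow}, $x^k-x^{k-1}\to0$ and $r^k\to0$. Let $(x^k,y^k)\to(x^*,y^*)$ on a subsequence. We may assume that $t^{k-1}\to t^*$ on it. Since $\partial G$ and $\partial H$ have closed graphs, $t^*\in\partial H(x^*)$ and $(w+t^*,-y^*)\in\partial G(x^*,a)$. Now apply Lemma~\ref{lem:kkt}.
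\end{proof}

The following lemma connects the algorithm with Theorem~\ref{thm:key}. Its point is that two successive multipliers are approximate multipliers at the \emph{same} point.

\begin{lemma}\label{lem:count}
Suppose that a run satisfies \eqref{L}, and that $(w,a)\notin E_{L,\tau}$ for some $\tau\ge1$. Put $\gamma:=\max\{1,\tau/(2\rho_0)\}$.
\begin{enumerate}
\item If $\rho_k\ge10^4\tau$, then $\rho_{k+1}=\rho_k$. In particular, $\{\rho_k\}$ takes a finite number $\beta$ of values.
\item For each $j\in\N_0$,
\[ \#\{k\ge1\mid2^{-j-1}<\gamma e_k\le2^{-j}\}\lesssim\beta\gamma\,\nu_j(w,a). \]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k\ge1$. By \eqref{ek} and $\Delta_G(z^k,\xi^k)=\Delta_H(x^k,t^k)=0$, both $(t^{k-1},y^k)$ and $(t^k,y^{k+1})$ are $\gamma e_k$-pairs at $z^k$. If $\rho_k\ge\tau/2$, they are even $e_k$-pairs.

(i) For $\rho_k\ge10^4\tau$, Theorem~\ref{thm:key}(i) gives
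\[ \rho_k\|r^{k+1}\|^2=\frac{\|y^{k+1}-y^k\|^2}{\rho_k}\le\frac{2304\,\tau e_k}{\rho_k}\le\frac{e_k}4 . \]

(ii) For each index $k$ that is counted, $\ell_k=\Lambda(t^{k-1},y^k)$ lies in one of the $\nu_j(w,a)$ intervals of Theorem~\ref{thm:key}(ii). Group these indices according to the interval and the value of $\rho_k$. By \eqref{eklow} we have $0\le\Phi_k-\ell_k\le\frac32e_k$. Within one group, the numbers $\Phi_k$ therefore lie in an interval of length $(420(N+1)+2)2^{-j}$. If $k<k'$ belong to the same group, the penalty parameter is constant between them, and \eqref{descent} gives
\[ \Phi_k-\Phi_{k'}\ge e_k/2>2^{-j-2}/\gamma . \]
Hence a group has at most $1+4\gamma(420(N+1)+2)$ elements.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $g,h,A,c,C$ and $\sigma$. There is a Lebesgue null set $\mathcal N\subseteq\R^N$ with the following property. If $(w,a)\notin\mathcal N$ and \eqref{P} is feasible, then every run of Algorithm~\ref{alg} with bounded $\{x^k\}$ satisfies:
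\begin{enumerate}
\item The sequence $\{\rho_k\}$ is eventually constant.
\item We have $\sum_k\big(\|x^{k+1}-x^k\|+\|y^{k+1}-y^k\|\big)<\infty$, and $\{(x^k,y^k)\}$ converges to a generalized KKT point of \eqref{P}.
\item As $\eps\downarrow0$, the number of indices with $e_k>\eps$ is $O\big(\log\frac1\eps\,(\log\log\frac1\eps)^2\big)$. The constant may depend on the data and on the run.
\item If $g,h,c$ and $C$ are semialgebraic, the convergence in (ii) is R-linear.
\end{enumerate}
\end{theorem}
\begin{proof}
For each $L\in\N$, the set $\bigcap_{\tau\in\N}E_{L,\tau}$ is null. For all $L,\tau\in\N$, the corresponding functions $\nu_j$ satisfy
\begin{equation}\label{series}
 \sum_{j=0}^\infty\frac{\nu_j(w,a)}{(j+2)\log^2(j+2)}<\infty
\end{equation}
outside a null set, because the left-hand side is integrable. Let $\mathcal N$ be the union of these countably many null sets and of $\R^n\times\operatorname{bd}U$.

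Consider feasible data outside $\mathcal N$ and a run with bounded $\{x^k\}$. Then $a\in\inte U$, so \eqref{L} holds for some $L\in\N$. Choose $\tau\in\N$ with $(w,a)\notin E_{L,\tau}$. Assertion (i) is Lemma~\ref{lem:count}(i). From \eqref{series} we get
\begin{equation}\label{growth}
 \sum_{j\le J}\nu_j(w,a)=O(J\log^2J).
\end{equation}
By Theorem~\ref{thm:all}, only finitely many indices have $\gamma e_k>1$. Every other index with $e_k>\eps$ is counted in Lemma~\ref{lem:count}(ii) for some $j<\log_2(1/\eps)$. This proves (iii).

In the same way, $\sum_k\sqrt{e_k}<\infty$, because $\sum_j2^{-j/2}\nu_j(w,a)<\infty$ by \eqref{growth}. Inequality \eqref{eklow} gives
\[ \|x^k-x^{k-1}\|\le\sqrt{2e_k/\sigma},\qquad\|y^k-y^{k-1}\|\le\sqrt{\rho_ke_k}. \]
Together with (i) and Theorem~\ref{thm:all}, this proves (ii).

For (iv), note that $\Phi_k$ eventually decreases to a limit $\ell^*$, and that $\ell_k\to\ell^*$. For $s>0$ let $\psi(s)$ be the minimum of $1$ and
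\[ \inf\{\eps>0\mid\ell^*+s\text{ is the value of an $\eps$-pair}\}. \]
This function is semialgebraic by the Tarski--Seidenberg principle. Near $0$ it therefore vanishes or is asymptotic to a positive multiple of a power of $s$ \cite{DM}. So either $\psi(s)\ge\delta s$ for some $\delta>0$ and all small $s$, or $\psi(s)<s^\alpha$ for some $\alpha>1$ and all small $s$.

In the second case, for large $j$, every point of $\ell^*+(0,2^{-j/\alpha})$ is the value of a $2^{-j}$-pair. Theorem~\ref{thm:key}(ii) then gives $2^{-j/\alpha}\lesssim2^{-j}\nu_j(w,a)$, which contradicts \eqref{growth}. Hence the first case holds. Since $\ell_k$ is the value of a $\gamma e_k$-pair, we get $\ell_k-\ell^*\le\gamma e_k/\delta$ for large $k$. By \eqref{descent},
\[ 0\le\Phi_k-\ell^*\le\Big(\frac\gamma\delta+\frac32\Big)e_k\le\Big(\frac{2\gamma}\delta+3\Big)(\Phi_k-\Phi_{k+1}). \]
Thus $\Phi_k-\ell^*$ decays geometrically. So do $e_k\le2(\Phi_k-\ell^*)$ and the tails of the series in (ii).
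\end{proof}

If $C$ is compact, the iterates are bounded automatically, and the adaptive rule can be dispensed with.

\begin{theorem}\label{thm:fixed}
Let $C$ and $\Omega\subseteq\R^n\times\inte U$ be compact, and let $R>0$. There is a constant $M$ such that, for every $\rho\ge10^4$, there is a Borel set $E_\rho$ with $\vol E_\rho\le M/\rho$ and the following properties.
\begin{enumerate}
\item For $(w,a)\in\Omega\setminus E_\rho$, every run of the fixed-penalty method with $\rho_0\ge\rho$ and $\|y^0\|\le R$ converges with finite length to a generalized KKT point.
\item For each $\eps\in(0,1]$ there is a Borel function $T_\eps$ with $\int_\Omega T_\eps\le M(1+\log\frac1\eps)$ such that each run in (i) has at most $T_\eps(w,a)$ indices with $e_k>\eps$.
\end{enumerate}
In particular, for almost all $(w,a)\in\Omega$ there is $\bar\rho$ such that the fixed-penalty method converges whenever $\rho_0\ge\bar\rho$ and $\|y^0\|\le R$.
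\end{theorem}
\begin{proof}
Enlarge $R$ so that $C\subseteq B^n_R$, take $L$ from Lemma~\ref{lem:bound}, and put $\tau:=\rho/10^4$. Let $E_\rho$ be the union of $E_{L,\tau}$ and the null set on which \eqref{series} fails. Then $\vol E_\rho\lesssim L^N/\rho$.

For data in $\Omega\setminus E_\rho$, Lemma~\ref{lem:count}(i) shows that Algorithm~\ref{alg} never changes a parameter $\rho_0\ge\rho$. It thus coincides with the fixed-penalty method, and $\beta=\gamma=1$. Assertion (i) follows as in Theorem~\ref{thm:main}.

The number of indices with $e_k>1$ is at most the uniform bound $M_0$ of Theorem~\ref{thm:all}. By Lemma~\ref{lem:count}(ii), assertion (ii) holds with $T_\eps:=M_0+M_1\sum_{j\le\log_2(1/\eps)}\nu_j$, where $M_1\lesssim1$. The last claim holds because $\bigcap_{\rho\in\N,\,\rho\ge10^4}E_\rho$ is null.
\end{proof}

If the data are drawn from a bounded density on $\Omega$, Theorem~\ref{thm:fixed} is a smoothed complexity bound. The fixed-penalty method fails with probability $O(1/\rho)$. Outside this event, it needs $O(1+\log\frac1\eps)$ convex subproblems on average to reach $e_k\le\eps$.

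\section{Examples}\label{sec:ex}

We show that Theorem~\ref{thm:fixed} is sharp in three respects. All examples concern the fixed-penalty method with parameter $\rho$ and $\sigma=1$.

In the first two, $g=0$, $C=[-1,1]$, and the only explicit constraint is $x=b$. For iterates in $(-1,1)$, the optimality condition of (S.1) reads $\mu^k=w+s^{k-1}-(x^k-x^{k-1})$. Consequently, every sequence $\{x^k\}_{k\ge-1}$ in $(-1,1)$ with $s^k\in\partial h(x^k)$ and
\begin{equation}\label{rec}
 \rho(x^{k+1}-b)+x^{k+1}-2x^k+x^{k-1}=s^k-s^{k-1}\qquad(k\ge0)
\end{equation}
defines a run.

\begin{example}[the right-hand side must be perturbed]
Let $h(x)=|x|$, $b=0$ and $\rho>3$, and let $w$ be arbitrary. Put
\[ (x^0,x^1,x^2):=\frac{2\,(\rho-3,\ \rho^2+2\rho-1,\ 2\rho+1)}{\rho^3+3\rho^2-3\rho+4},\qquad x^{k+3}:=-x^k\quad(k\in\Z). \]
The first three entries lie in $(0,1)$. Substitution shows that the left-hand side of \eqref{rec} equals $2,0,0$ for $k=0,1,2$, and so does the right-hand side. The method thus cycles through six infeasible points, although Slater's condition holds.
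\end{example}

\begin{example}[the order $1/\rho$ is sharp]\label{ex:huber}
Let $\rho\ge2$, and let $h$ be the convex function with $h'(x)=\max\{-1,\min\{1,\rho x\}\}$. For $|b|<1/\rho$ and iterates near $b$, equation \eqref{rec} becomes
\[ (\rho+1)(x^{k+1}-b)-(\rho+2)(x^k-b)+(\rho+1)(x^{k-1}-b)=0 . \]
It is solved by $x^k=b+\delta\cos(k\vartheta)$, where $\cos\vartheta=(\rho+2)/(2\rho+2)$ and $\delta>0$ is small. Hence there is a nonconvergent run with $|\mu^0|\le4$ for a set of data of measure $4/\rho$ in $\Omega=[-1,1]\times[-\frac12,\frac12]$. The bound on $\vol E_\rho$ in Theorem~\ref{thm:fixed} depends on $h$ only through its Lipschitz constant, which is $1$ here. So the order of that bound cannot be improved uniformly in $h$.
\end{example}

\begin{example}[the objective must be perturbed]
We construct a problem with $C=[-2,2]^2$, the constraint $x_1+x_2=b$ and $w=0$ that has a nonconvergent run for \emph{every} $b\in[0,1]$ and every integer $\rho\geq1$.

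For $j\ge1$, let $\chi(s):=j\dist(s,16^{-j}\Z)$ on $I_j:=[4^{-j},2\cdot4^{-j}]$, and let $\chi:=0$ outside these intervals. Since $\int|\chi'|=\sum_jj4^{-j}<\infty$, there are convex $C^1$ functions $g_1,h_1$ with $g_1'-h_1'=\chi$, $g_1''=\max\{\chi',0\}$ and $h_1''=\max\{-\chi',0\}$. Define
\[ X_j:=\big\{\tfrac i24^{-j}-\tfrac l316^{-j}\ \big|\ i\in\Z,\ |i|\le2\cdot4^j,\ l\in\{0,1,2\}\big\},\qquad g_2(s):=\sum_{j\ge1}\sum_{s'\in X_j}j16^{-j}|s-s'| . \]
The series converges because $\#X_j\le15\cdot4^j$. Set $g(x):=g_1(x_1)+g_2(x_2)$ and $h(x):=h_1(x_1)+g_2(x_2)$.

Let $b\in[0,1]$ and $\rho=j$. Choose $i$ with $b-\frac i24^{-j}\in[4^{-j},\frac324^{-j})$. One of the three values of $l$ then yields $\bar x_2\in X_j$ such that $\bar x_1:=b-\bar x_2$ lies in an open subinterval of $I_j$ on which $\chi'=-j$. There $g_1$ is affine and $h_1''=\rho$. With $\vartheta$ as in Example~\ref{ex:huber} and small $\delta>0$, put
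\[ x^k:=(\bar x_1+\delta\cos(k\vartheta),\ \bar x_2),\qquad\mu^k:=h_1'(x_1^{k-1})-g_1'(x_1^k)-(x_1^k-x_1^{k-1}), \]
and let $s^k_2$ be the midpoint of $\partial g_2(\bar x_2)$.

The multiplier update and the optimality condition for $x_1$ hold as in Example~\ref{ex:huber}. The condition for $x_2$ is $s_2^k-\mu^{k+1}\in\partial g_2(\bar x_2)$. It holds because this interval has length at least $2j16^{-j}$, while $|\mu^{k+1}|\le\chi(\bar x_1)+O(\delta)\le j16^{-j}$. So we have obtained a run, and it does not converge.
\end{example}

\section{Concluding remarks}\label{sec:concl}

For almost all data, bounded runs of the classical multiplier update converge with a bounded penalty parameter on nonsmooth DC problems with convex constraints, even with only one linearization per update. The multiplier estimate that earlier analyses derive from structural assumptions follows, for such data, from convexity of the two DC components.

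The results have limitations. Subproblems are solved exactly. The constants grow at least exponentially with the dimension and were not optimized. The null set may depend on $\sigma$ and on the DC decomposition. We do not know whether the $(\log\log)^2$ factor in Theorem~\ref{thm:main} can be removed for general convex components. Finally, the limit is a generalized KKT point and need not be directionally stationary. It would be interesting to combine the present analysis with the techniques of \cite{GH,LHP}, which aim at that stronger property.

\appendix
\section{Proof of Theorem~\ref{thm:key}}\label{app}

\paragraph{Reduction.}
If $G^*\equiv\infty$ on $B:=B^n_L\times B^q_L$, there are no $\eps$-pairs and nothing is to be proved. Otherwise, replace $G$ and $H$ by
\[ z\mapsto\sup_{\xi\in B}\{z^T\xi-G^*(\xi)\}\qquad\text{and}\qquad x\mapsto\sup_{t\in B^n_L}\{x^Tt-H^*(t)\}. \]
The new functions are real-valued, convex, and not larger than the old ones. Their conjugates are unchanged on $B$ and $B^n_L$, respectively, and are infinite elsewhere. Every $\eps$-pair therefore remains an $\eps$-pair with the same value, and it suffices to prove the assertions for the new functions. The original $H^*$ is real-valued by strong convexity. So from now on we assume that
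\[ G\text{ and }H\text{ are real-valued and convex},\qquad\dom G^*\subseteq B,\qquad\dom H^*=B^n_L . \]

\paragraph{Notation.}
For $z=(x,u)$ and $\omega=(v,t,y,a)\in\R^n\times\R^n\times\R^q\times\R^q$, define
\begin{gather*}
 \Gamma(z,\omega):=\Delta_G\big(z,(v,-y)\big)+\Delta_H(x,t)+\frac\tau2\|u-a\|^2,\\
 \Pi\omega:=(v-t,\,a),\qquad\Sigma\omega:=(v+t,\,\tau a-y).
\end{gather*}
For $\eps>0$, the set $W(z,\eps):=\{\omega\mid\Gamma(z,\omega)\le\eps\}$ is compact and convex. If $\|a\|\le L$, its points $\omega$ with $\Pi\omega=(w,a)$ correspond exactly to the $\eps$-pairs at $z$.

The map $\Pi$ belongs to the DC problem. The map $\Sigma$ belongs to the convex function
\[ \phi(x,u):=G(x,u)+H(x)+\frac\tau2\|u\|^2 . \]
Indeed,
\begin{equation}\label{Gamma}
 \Gamma(z,\omega)=\phi(z)+G^*(v,-y)+H^*(t)+\frac\tau2\|a\|^2-z^T\Sigma\omega ,
\end{equation}
so (F1) gives
\[ S(z,\eps):=\Sigma W(z,\eps)=\partial_\eps\phi(z). \]
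This compact convex set has nonempty interior, since $\dom\phi^*$ has nonempty interior and the convex function $\Delta_\phi(z,\cdot)$ attains the value $0$. Let $\bar\zeta$ be its centroid. We call
\[ S^\circ(z,\eps):=\tfrac12\big(\bar\zeta+S(z,\eps)\big) \]
its \emph{core}. Finally, put $\kappa:=6(N+1)$.

The first lemma compares the volumes of the two images of $W$.

\begin{lemma}\label{lem:vol}
For all $z$ and $\eps>0$, we have $\vol\Pi W(z,\kappa\eps)\lesssim\tau^{-q}\vol S(z,\eps)$.
\end{lemma}
\begin{proof}
Choose $\omega_0=(v_0,t_0,y_0,u)$ with $\Gamma(z,\omega_0)=0$. By convexity, $W(z,\kappa\eps)-\omega_0\subseteq\kappa(W(z,\eps)-\omega_0)$. So it suffices to estimate $\vol\Pi W(z,\eps)$.

Let $S_0:=S(z,\eps)-\Sigma\omega_0$, let $D$ be the projection of $S_0$ onto $\R^n$, and let $r:=\sqrt{2\eps/\tau}$. The three terms of $\Gamma$ are nonnegative and depend on the separate blocks $(v,y)$, $t$ and $a$. If $(v,t,y,a)\in W(z,\eps)$, we may therefore replace any of the blocks by those of $\omega_0$ without leaving $W(z,\eps)$. It follows that $v-v_0\in D$ and $t-t_0\in D$. Hence
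\[ \Pi W(z,\eps)\subseteq\Pi\omega_0+(D-D)\times B^q_r . \]
Varying only the block $a$ of $\omega_0$ shows that $\{0\}\times B^q_{\tau r}\subseteq S_0$. Thus $S_0$ contains $\frac12(S_0+\{0\}\times B^q_{\tau r})$, and by Fubini's theorem
\[ \vol S_0\ge2^{-N}\vol D\cdot\tau^q\vol B^q_r . \]
Now (F3) completes the proof.
\end{proof}

The second lemma is the covering property. Disjointness is required only after applying $\Sigma$, whereas the inclusion holds before either map is applied.

\begin{lemma}\label{lem:cover}
Let $\mathcal F$ be a family of pairs $(z,\eps)\in\R^N\times(0,\infty)$ in which $\eps$ is bounded above. There is an at most countable subfamily $\{(z_i,\eps_i)\}$ with pairwise disjoint cores such that, for each $(z,\eps)\in\mathcal F$, we have $W(z,\eps)\subseteq W(z_i,\kappa\eps_i)$ for some $i$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{engulf}
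 S^\circ(z,\eps)\cap S(z',\eps')\ne\emptyset\ \text{ and }\ \eps\le2\eps'\quad\Longrightarrow\quad W(z,\eps)\subseteq W(z',\kappa\eps').
\end{equation}
Consider the affine function
\[ \alpha(\zeta):=\eps+\phi(z')-\phi(z)-\zeta^T(z'-z). \]
On $\dom\phi^*$ it equals $\eps+\Delta_\phi(z',\zeta)-\Delta_\phi(z,\zeta)$. So $\alpha\ge0$ on $S(z,\eps)$, and $\alpha\le\eps+\eps'\le3\eps'$ at a common point of the two sets in \eqref{engulf}. This point is the midpoint of the centroid $\bar\zeta$ of $S(z,\eps)$ and a point of $S(z,\eps)$. Hence $\alpha(\bar\zeta)\le6\eps'$. By (F4) and the nonnegativity of $\alpha$,
\[ \alpha\le(N+1)\alpha(\bar\zeta)\le\kappa\eps'\qquad\text{on }S(z,\eps). \]
For $\omega\in W(z,\eps)$, identity \eqref{Gamma} now gives $\Gamma(z',\omega)=\Gamma(z,\omega)-\eps+\alpha(\Sigma\omega)\le\kappa\eps'$. This proves \eqref{engulf}.

We finish with Vitali's selection. Let $\bar\eps$ bound all $\eps$ in $\mathcal F$. For $l=0,1,\dots$, choose among the members with $2^{-l-1}\bar\eps<\eps\le2^{-l}\bar\eps$ a maximal family whose cores are disjoint from each other and from all cores chosen earlier. Cores have nonempty interior, so at most countably many are chosen. By maximality, the core of any $(z,\eps)\in\mathcal F$ meets the core of a chosen $(z_i,\eps_i)$ with $\eps\le2\eps_i$. Apply \eqref{engulf}.
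\end{proof}

The third lemma provides one small set that contains a fixed proportion of the core of every $S(z,\eps)$ that is long in a multiplier direction. This set does not depend on $\eps$.

\begin{lemma}\label{lem:Z}
There is a Borel set $Z\subseteq\R^n\times\R^q$ with the following properties.
\begin{enumerate}
\item For all $R>0$, we have $\vol\big(Z\cap(\R^n\times B^q_R)\big)\lesssim L^{n+1}R^{q-1}$.
\item If $S(z,\eps)$ contains a segment parallel to $\{0\}\times\R^q$ whose length $l$ satisfies $l^2\ge1152\,\tau\eps$, then $\vol S(z,\eps)\lesssim\vol\big(S^\circ(z,\eps)\cap Z\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\phi_0(x,u):=G(x,u)+H(x)$. By (F1), $\dom\phi_0^*\subseteq B^n_{2L}\times B^q_L$ and
\[ \phi^*(v,\eta)=\min_{\eta'}\Big\{\phi_0^*(v,\eta')+\frac1{2\tau}\|\eta-\eta'\|^2\Big\}. \]
Hence $\inte\dom\phi^*=V\times\R^q$ for an open set $V\subseteq B^n_{2L}$. For $v\in V$, let $P_v(\eta)$ be the minimizer. By (F2), $P_v$ is monotone and nonexpansive, $\|P_v\|\le L$, and
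\[ \tau\nabla_\eta\phi^*(v,\eta)=\eta-P_v(\eta). \]
This formula shows that $(v,\eta)\mapsto P_v(\eta)$ is Borel. By Rademacher's theorem, $P_v$ is differentiable almost everywhere. Wherever its Jacobian $P_v'$ exists, monotonicity and nonexpansiveness give
\begin{equation}\label{trace}
 0\le e^TP_v'(\eta)e\le\min\{1,\tr P_v'(\eta)\}\qquad\text{for all unit vectors }e\in\R^q .
\end{equation}
Define
\[ Z:=\big\{(v,\eta)\in V\times\R^q\ \big|\ P'_v(\eta)\text{ exists and }\tr P_v'(\eta)\ge\tfrac12\big\}. \]

(i) The divergence theorem for Lipschitz fields gives $\int_{B^q_R}\tr P_v'\lesssim LR^{q-1}$ for every $v\in V$. Apply Markov's inequality and integrate over $v\in V$.

(ii) Write $S=S(z,\eps)$, with $z=(x,u)$. Let $I\subseteq S$ be the segment, let $(0,e)$ be its unit direction, and let $I'$ be its middle third. Put
\[ T:=\tfrac12\bar\zeta+\tfrac14S+\tfrac14I' . \]
Then $\vol T\ge4^{-N}\vol S$, and
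\[ T+\big[-\tfrac l{12},\tfrac l{12}\big](0,e)=\tfrac12\bar\zeta+\tfrac14S+\tfrac14I\subseteq S^\circ(z,\eps)\subseteq V\times\R^q . \]
Consider a line $s\mapsto(v,\eta+se)$ that meets $T$. It does so in an interval $J$ of length $|J|\ge l/12$. The function
\[ \theta(s):=\Delta_\phi\big(z,(v,\eta+se)\big) \]
is convex with Lipschitz derivative. It takes values in $[0,\eps]$ on $J$ extended by $l/12$ at both ends. Therefore $|\theta'|\le12\eps/l$ at both endpoints of $J$.

By Fubini's theorem, on almost every such line $P_v'$ exists at almost every point, and there $\tau\theta''(s)=1-e^TP_v'(\eta+se)e$. On these lines,
\[ \int_J\big(1-e^TP_v'(\eta+se)e\big)\,ds\le\frac{24\tau\eps}l\le\frac l{48}\le\frac{|J|}4 . \]
The integrand is nonnegative, so it is at most $\frac12$ on at least half of $J$. By \eqref{trace}, the corresponding points belong to $Z$. Integrating over the lines gives $\vol(T\cap Z)\ge\frac12\vol T$.
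\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
(i) Let $\mathcal F$ consist of all $(z,2\eps)$ with $\eps>0$ for which $W(z,\eps)$ contains points $\omega=(v,t,y,a)$ and $\omega'=(v',t',y',a)$ with
\[ \Pi\omega=\Pi\omega',\qquad\|a\|\le L,\qquad\|y-y'\|>48\sqrt{\tau\eps}. \]
Since $\|y-y'\|\le2L$, we have $\sqrt{\tau\eps}<L/24$. In particular, $\eps$ is bounded on $\mathcal F$.

Exchange $t$ and $t'$. The resulting points $(v,t',y,a)$ and $(v',t,y',a)$ belong to $W(z,2\eps)$. Because $v-t=v'-t'$, their images under $\Sigma$ differ by $(0,y'-y)$. As $48^2\tau\eps=1152\,\tau\cdot2\eps$, Lemma~\ref{lem:Z}(ii) applies to $S(z,2\eps)$.

Moreover, every $(v'',t'',y'',a'')\in W(z,2\eps)$ satisfies
\[ \tau\|a''-a\|\le\tau\|a''-u\|+\tau\|u-a\|\le4\sqrt{\tau\eps}\le L . \]
Hence $S(z,2\eps)\subseteq\R^n\times B^q_{3\tau L}$.

Let $\{(z_i,\eps_i)\}$ be the subfamily of $\mathcal F$ from Lemma~\ref{lem:cover}, and put
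\[ E_{L,\tau}:=\bigcup_i\Pi W(z_i,\kappa\eps_i). \]
This is a countable union of compact sets. It contains every point $\Pi\omega$ with $\omega$ as above. So assertion (i) holds outside $E_{L,\tau}$ for $\eps>0$, and for $\eps=0$ by passing to the limit. Lemmas~\ref{lem:vol} and~\ref{lem:Z} and the disjointness of the cores give
\begin{align*}
 \vol E_{L,\tau}&\lesssim\tau^{-q}\sum_i\vol S(z_i,\eps_i)\lesssim\tau^{-q}\sum_i\vol\big(S^\circ(z_i,\eps_i)\cap Z\big)\\
 &\le\tau^{-q}\vol\big(Z\cap(\R^n\times B^q_{3\tau L})\big)\lesssim\tau^{-q}L^{n+1}(\tau L)^{q-1}=\frac{L^N}\tau .
\end{align*}

(ii) Fix $\eps=2^{-j}$. Let $\mathcal F$ now consist of all $(z,\eps)$ for which $W(z,\eps)$ contains a point with $\|a\|\le L$. Every $(v'',t'',y'',a'')\in W(z,\eps)$ then satisfies $\tau\|a''-a\|\le2\sqrt{2\tau\eps}\le3\tau L$. Hence $S(z,\eps)\subseteq B^n_{2L}\times B^q_{5\tau L}$. With the subfamily $\{(z_i,\eps)\}$ from Lemma~\ref{lem:cover}, define
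\[ \nu_j(w,a):=\#\{i\mid(w,a)\in\Pi W(z_i,\kappa\eps)\}. \]
By Lemma~\ref{lem:vol} and the disjointness of the cores,
\[ \int\nu_j\lesssim\tau^{-q}\sum_i\vol S^\circ(z_i,\eps)\le\tau^{-q}\vol\big(B^n_{2L}\times B^q_{5\tau L}\big)\lesssim L^N . \]

Let $(w,a)\notin E_{L,\tau}$. By Lemma~\ref{lem:cover}, every $\eps$-pair is a $\kappa\eps$-pair at one of the $\nu_j(w,a)$ points $z_i=(x_i,u_i)$ counted above. Let $(t,y)$ and $(t',y')$ be two $\kappa\eps$-pairs at the same $z_i$. Identity \eqref{value} at $z_i$ and part (i) yield
\begin{align*}
 |\Lambda(t,y)-\Lambda(t',y')|&\le2\kappa\eps+\|y-y'\|\,\|u_i-a\|\\
 &\le2\kappa\eps+48\sqrt{\tau\kappa\eps}\,\sqrt{2\kappa\eps/\tau}\le70\kappa\eps .
\end{align*}
Since $70\kappa=420(N+1)$, the proof is complete.
\end{proof}

\end{document}
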